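\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Fp}{F_{\mathrm p}}
\newcommand{\Fc}{F_{\mathrm c}}
\newcommand{\Fb}{F_{\mathrm{batt}}}
\newcommand{\Pa}{P_{\mathrm{aux}}}
\newcommand{\kc}{k_{\mathrm c}}
\newcommand{\nt}{\tilde n}

\title{Tightness conditions for hybrid electric ship trajectory generation via a constant-thrust variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ritari, Katzenburg, Oliveira and Tammi plan the speed and power split of a battery-hybrid ship with a convex program that relaxes a propeller relation, the definition of inverse speed and the force balance.
They use Pontryagin's Minimum Principle to show that these three relaxations are tight at an optimum under four conditions: the propeller coefficients satisfy an inequality, the battery losses do not exceed the auxiliary load, the electric machine runs below its speed and torque limits, and the converters deliver power.
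This paper gives a direct proof.
Under the four conditions, one explicit change of inputs at constant thrust preserves feasibility and lowers the cost wherever one of the three relaxations is slack.
No costates, multipliers or constraint qualification are needed, and tightness follows at almost every point of the path where the conditions hold.
The battery losses are evaluated here at the actual speed.
If they are evaluated with the relaxed inverse speed instead, the result persists outside one degenerate boundary case, in which an example shows that it can fail.
\end{abstract}

\section{Introduction}

\textbf{Hybrid ships.}
A battery allows a ship to burn fuel on one leg of a voyage and spend the energy on another.
The best speed profile then depends on the power split, and the two should be planned together.
Doing so onboard calls for an optimization problem that can be solved quickly and reliably.

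\textbf{Convex relaxation.}
Ritari et al.\ \cite{RKOT} obtain such a problem for a ship on a fixed path by changing variables and relaxing nonlinear equalities to convex inequalities.
A solution that leaves these inequalities slack need not describe a physical operating point.
Their main theoretical result, \cite[Proposition~1]{RKOT}, gives conditions under which the relaxations for the propeller, the inverse speed and the force balance are tight.

\textbf{Existing proof.}
The proof in \cite{RKOT} starts from an augmented Hamiltonian with four costates and seventeen multipliers.
It derives four stationarity equations, eliminates the costates between two of them, and examines the discriminant of the resulting quadratic.
It takes for granted that the multipliers exist, with a nonzero weight on the cost, in a problem with both state and mixed constraints.
We know of no other proof.

\textbf{Contribution.}
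We prove the proposition by comparing the optimum with one explicit competitor.
The competitor has the same speed, thrust and battery schedule, so the dynamics and the state constraints need no attention.
The key observation is that, at constant thrust, the propeller's energy demand has the form
\[
A/z-Bz+\text{constant},\qquad A\ge0,
\]
where $z$ is the relaxed propeller variable.
The condition on the propeller gives $B>0$, so slack in $z$ wastes energy.
Section~\ref{sec:main} contains the whole proof.
Sections~\ref{sec:variant} and~\ref{sec:example} settle a second possible reading of the battery condition and are not used in it.

\section{Related work}

\subsection{Convex relaxations in optimal control}
Necessary optimality conditions are an established tool for proving that a relaxation is lossless, notably in powered landing \cite{ACB}.
For electrified road vehicles, Murgovski et al.\ \cite{Mur} show that the relaxed problem solves the original one when the velocity is prescribed, and give a sufficient condition when the velocity is a state.
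The ship model and the tightness conditions used below are due to Ritari et al.\ \cite{RKOT}.

\subsection{Direct tightness arguments}
Proving tightness by improving a slack point is a standard idea; see \cite[Exercise~4.6]{BV}.
Jibrin et al.\ \cite{Jib} argue informally in this way for the force balance and the inverse speed of a fuel cell train.
Lu et al.\ \cite{Lu} prove exactness for a train model by propagating small variations along the speed profile.
Moehle \cite{Moe} maps a relaxed solution for an energy-limited car to a physical one by explicit formulas.

Our proof belongs to this family.
None of these vehicle models has a propeller, whose relaxed variable enters both the dynamics and the energy demand.
What we add is the constant-thrust variation, which separates these two roles, and the identity \eqref{eq:key}.

\section{Relaxed time and fuel planning problem}

This section restates the problem of \cite{RKOT} in shorter notation and then proves the tightness result.

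\subsection{Propeller and energy system}

\textbf{Variables.}
All variables are measurable functions of the path coordinate $\sigma\in[0,1]$, and the states are absolutely continuous.
The state $b=\dot\sigma^2>0$ determines the vessel speed $v=\sqrt{s'_{12}b}$, where $s'_{12}>0$ is fixed by the path.
The input $\nt\ge0$ is the squared shaft speed.
The inputs $z>0$ and $y>0$ stand in for $v\sqrt{\nt}$ and $1/\sqrt b$.
The fictive forces $\Fc$ and $\Fb$ are the output powers of one converter and of the battery, divided by $\sqrt b$.

\textbf{Propeller.}
The open water curves are fitted with coefficients $a_{T0},a_{Q0}>0$ and $a_{T1},a_{T2},a_{Q1},a_{Q2}\ge0$.
With water density $\rho$, propeller diameter $D$ and wake fraction $f_{\mathrm w}<1$, put
\[
w=(1-f_{\mathrm w})/D,\qquad t_i=\rho D^4w^ia_{Ti},\qquad q_i=\rho D^5w^ia_{Qi}\qquad(i=0,1,2).
\]
The thrust, the torque and the fictive propeller input force are
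\begin{align*}
T&=t_0\nt-t_1z-t_2v^2,\\
Q&=q_0\nt-q_1z-q_2v^2,\\
\Fp&=2\pi\left(q_0\nt^2/z-q_1\nt-q_2z\right).
\end{align*}

\textbf{Load.}
The $\kc(\sigma)$ running converters must cover the net load
\[
L=\kappa\Fp+\Pa\,y+r\Fb^2/y-\eta\Fb .
\]
Here $\kappa>0$ is the number of propellers divided by the drivetrain efficiency, $\Pa\ge0$ is the auxiliary power, $r=R_{\mathrm i}/U_0^2\ge0$ is the battery loss coefficient, and $\eta$ is the efficiency of the battery's DC/DC converter.

\subsection{Problem in the spatial domain}

The fuel coefficient $a_{c1}$ is positive.
The idle fuel coefficient $a_{c0}$ and the time weight $\omega_T$ are nonnegative and not both zero.
The problem is
\begin{align}
\text{min.}\quad&\int_0^1\left[(\omega_T+\kc a_{c0})\,y+\kc a_{c1}\Fc\right]d\sigma\notag\\
\text{s.t.}\quad& z\le v\sqrt{\nt},\qquad y\ge1/\sqrt b,\qquad L\le\kc\Fc,\label{eq:relaxed}\\
&\nt\le\nt_{\max},\qquad Q\le Q_{\max},\label{eq:shaft}\\
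&\Fp\le F_{\mathrm{p,max}}(\sigma,b),\qquad 0\le\Fc\le F_{\mathrm{c,max}}(\sigma,b),\label{eq:power}\\
&(b,\Delta E_{\mathrm{batt}},T,\Fb,F_{\mathrm D},F_{\mathrm H},F_{\mathrm R},D_{\mathrm R})\in\mathcal C.\label{eq:rest}
\end{align}
The three relaxations are \eqref{eq:relaxed}.
The limits \eqref{eq:shaft} are the speed and torque limits of the electric machine, referred to the propeller shaft, and \eqref{eq:power} contains the machine and converter power limits.

The set of trajectories $\mathcal C$ collects all other constraints of \cite{RKOT}: the vessel and battery dynamics, the boundary conditions, the drift, drag and rudder inequalities, and the battery energy and power limits.
Besides $b$, $T$ and $\Fb$, these involve only the change in battery energy $\Delta E_{\mathrm{batt}}$, the hull drag and lift $F_{\mathrm D},F_{\mathrm H}$, and the rudder lift and drag $F_{\mathrm R},D_{\mathrm R}$.
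Thus $y$ and $\Fc$ do not occur in \eqref{eq:rest}, and $z$ and $\nt$ occur only through $T$.
Nothing else about $\mathcal C$ is used in the proof.

\subsection{Tightness conditions}\label{sec:main}

\begin{theorem}\label{prop:main}
Suppose that the propeller satisfies
\begin{equation}
a_{Q0}a_{T1}^2<a_{Q1}a_{T0}a_{T1}+a_{Q2}a_{T0}^2.\tag{H1}
\end{equation}
For an optimal solution of finite cost, let $S$ be the set of $\sigma$ at which
\begin{gather}
P_{\mathrm{batt,d}}=r\Fb^2\,b\le\Pa,\tag{H2}\\
\nt<\nt_{\max}\quad\text{and}\quad Q<Q_{\max},\tag{H3}\\
\kc>0\quad\text{and}\quad\Fc>0.\tag{H4}
\end{gather}
Then, almost everywhere on $S$,
\[
z=v\sqrt{\nt},\qquad y=1/\sqrt b,\qquad L=\kc\Fc .
\]
\end{theorem}

\begin{proof}
We build a competitor, marked by hats, by changing $z,\nt,y,\Fc$ on $S$ and nothing else.

\textbf{Propeller.}
Let $\alpha=t_1/t_0\ge0$.
The thrust is constant along each line $\nt=c+\alpha z$, and substitution shows that on such a line
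\begin{equation}\label{eq:key}
\frac{\Fp}{2\pi}=\frac{q_0c^2}{z}-\left(q_2+q_1\alpha-q_0\alpha^2\right)z+(2q_0\alpha-q_1)c .
\end{equation}
Since $\alpha=wa_{T1}/a_{T0}$, condition (H1) says that $q_2+q_1\alpha-q_0\alpha^2>0$.
Hence $\Fp$ is strictly decreasing in $z$ along the line.
Set $\hat z=z+\delta$ and $\hat n=\nt+\alpha\delta$, where
\[
\delta=\min\left\{v\sqrt{\nt}-z,\ \frac{\nt_{\max}-\nt}{\alpha},\ \frac{Q_{\max}-Q}{q_0\alpha}\right\}\ge0
\]
and the last two entries are omitted if $\alpha=0$.
Then $\hat T=T$, and
\[
\hat z\le v\sqrt{\nt}\le v\sqrt{\hat n},\qquad\hat n\le\nt_{\max},\qquad\hat Q\le Q+q_0\alpha\delta\le Q_{\max}.
\]
Moreover $\hat F_{\mathrm p}\le\Fp$, with equality only if $\delta=0$.

\textbf{Inverse speed.}
Set $\hat y=1/\sqrt b\le y$.
As $1/(y\hat y)\le b$, condition (H2) makes both terms in
\begin{equation}\label{eq:load}
L-\hat L=\kappa\,(\Fp-\hat F_{\mathrm p})+(y-\hat y)\left(\Pa-\frac{r\Fb^2}{y\hat y}\right)
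\end{equation}
nonnegative.
Therefore $\hat L\le L\le\kc\Fc$.

\textbf{Force balance.}
Set $\hat F_{\mathrm c}=\max\{\hat L,0\}/\kc$.
Then $\hat L\le\kc\hat F_{\mathrm c}$ and $0\le\hat F_{\mathrm c}\le\Fc$, so the competitor satisfies \eqref{eq:relaxed}--\eqref{eq:rest}.

The cost has positive weights on $y$ and $\Fc$ throughout $S$, and neither variable has increased.
Optimality thus forces $\hat y=y$ and $\hat F_{\mathrm c}=\Fc$ almost everywhere on $S$.
The first equality is $y=1/\sqrt b$.
The second, together with $\Fc>0$, gives
\[
\kc\Fc=\hat L\le L\le\kc\Fc .
\]
So the force balance is tight and $\hat L=L$.
By \eqref{eq:load}, $\hat F_{\mathrm p}=\Fp$, and hence $\delta=0$.
By (H3), this means $z=v\sqrt{\nt}$.
\end{proof}

\begin{remark}
Proposition~1 of \cite{RKOT} is the case $S=[0,1]$.
Its propeller condition,
\begin{equation}\label{eq:printed}
1<\frac{a_{Q1}a_{T0}}{a_{Q0}a_{T1}}-\frac{a_{Q2}a_{T0}^2}{a_{Q0}a_{T1}^2},
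\end{equation}
implies (H1) because $a_{Q2}\ge0$.
For $a_{T1}>0$, (H1) is \eqref{eq:printed} with the minus sign replaced by a plus, which is also what the discriminant in \cite{RKOT} yields.

Two misprints in the original statement are corrected above.
Its speed and torque formulas compare quantities that are equal by definition, so (H3) follows the accompanying words.
Its displayed balance omits the battery loss term, which is present in the equation it refers to and in $L$.
\end{remark}

\begin{remark}
For measurable inputs, equality can only be asserted almost everywhere.
If $S=[0,1]$ and the data and inputs are piecewise continuous, then so is the competitor, and the proof applies within that class.
With all functions continuous from a common side at each jump, the equalities then hold at every $\sigma$.
The proof also applies to a discretization that imposes \eqref{eq:relaxed}--\eqref{eq:power} node by node and has positive quadrature weights.
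There it gives equality at every node in $S$.
\end{remark}

\subsection{Battery losses in the relaxed variables}\label{sec:variant}

Condition (H2) uses the battery power $\Fb\sqrt b$, as given by the definition of a fictive force.
The proof in \cite{RKOT} works with $\Fb/y$ in its place, that is, with
\begin{equation}
r\Fb^2/y^2\le\Pa.\tag{H2$'$}
\end{equation}
The two conditions agree once $y=1/\sqrt b$ is known, but beforehand (H2$'$) is weaker.
We show that it also suffices in every case covered by the multiplier argument.

Say that the converter limit has a \emph{finite price} at $\sigma$ if, for some $\mu\ge0$, the pair $(y,\Fc)$ minimizes
\begin{equation}\label{eq:price}
(\omega_T+\kc a_{c0})\,y+(\kc a_{c1}+\mu)\Fc
\end{equation}
subject to $y\ge1/\sqrt b$ and $L\le\kc\Fc$, with all other variables fixed.
The stationarity equations for $y$ and $\Fc$ assumed in \cite{RKOT}, together with complementary slackness, are the Karush--Kuhn--Tucker conditions of this convex problem in two variables.
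They therefore imply a finite price.

\begin{theorem}\label{prop:variant}
Assume (H1).
For an optimal solution of finite cost, the three equalities of Proposition~\ref{prop:main} hold at almost every $\sigma$ at which (H2$'$), (H3), (H4) and at least one of the following hold:
(a) the inequality (H2$'$) is strict;
(b) $\Fc<F_{\mathrm{c,max}}$;
(c) the converter limit has a finite price.
\end{theorem}

\begin{proof}
Suppose that $y>1/\sqrt b$ at such a point.
Lowering $y$ by a small $\varepsilon>0$ changes $L$ by
\[
\Delta=\varepsilon\left(\frac{r\Fb^2}{y(y-\varepsilon)}-\Pa\right)\le\frac{\Pa\,\varepsilon^2}{y-\varepsilon}.
\]
Raise $\Fc$ by $\max\{\Delta,0\}/\kc=O(\varepsilon^2)$ to preserve the force balance.
For any fixed $\mu\ge0$ and all small $\varepsilon$, this lowers \eqref{eq:price}, which rules out (c).
Taking $\mu=0$ shows that it lowers the integrand of the cost.

For small $\varepsilon$ the converter limit is respected as well, because $\Delta<0$ in case (a) and the limit is slack in case (b).
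If such points had positive measure, a single value $\varepsilon=1/j$, $j\in\mathbb N$, would work on a set of positive measure, contradicting optimality.
Hence $y=1/\sqrt b$ at almost every point in question.
There (H2$'$) is (H2), and Proposition~\ref{prop:main} applies.
\end{proof}

\section{A degenerate example}\label{sec:example}

The following instance of the model in \cite{RKOT} shows that the alternatives (a)--(c) cannot be deleted from Proposition~\ref{prop:variant}.

\textbf{Data.}
Take a straight path with $s'_{12}=1$, no disturbance, $b(0)=b(1)=1$, and a charge-sustaining battery, so that $\int_0^1\Fb\,d\sigma=0$.
Choose the mass and a constant drag coefficient so that the surge equation and the drag inequalities give $b'\le T-b/2$, with equality when the drag inequalities are tight and $F_{\mathrm H}=F_{\mathrm R}=0$.
Let
\begin{gather*}
T=\nt-z/2,\qquad\Fp=4\nt^2/z-3\nt,\qquad L=\Fp+\frac y8+\frac{\Fb^2}{2y}-\Fb,\\
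F_{\mathrm{p,max}}=(3-b)/2,\qquad F_{\mathrm{c,max}}=(3-b)/4 .
\end{gather*}
Let $\kc=1$ on the first half of the path and $\kc=5$ on the second half, and take all other limits large.
The right-hand side of \eqref{eq:printed} equals $3/2$.
A feasible point is $b=\nt=z=1$, $y=2$, $\Fc=1/2$, with $\Fb=1$ on the first half and $\Fb=-1$ on the second.

\textbf{Speed.}
Consider any feasible point.
From $\nt^2/z\ge2\nt-z$ and $2z\le b+\nt$ we get
\[
\Fp\ge5\nt-4z\ge4T-b .
\]
The limit on $\Fp$ then gives $T\le(3+b)/8$, and so $b'\le-\tfrac38(b-1)$.
Thus $e^{3\sigma/8}(b-1)$ is nonincreasing and vanishes at both ends, which forces $b\equiv1$.
It follows that $T\ge1/2$ and $\Fp=1$ almost everywhere.

\textbf{Battery.}
We have $y/8+\Fb^2/(2y)\ge|\Fb|/2$, with equality only if $y=2|\Fb|$.
The force balance and the converter limit therefore imply
\[
1+|\Fb|/2-\Fb\le L\le\kc\Fc\le\kc/2 .
\]
This gives $\Fb\ge1$ on the first half and $\Fb\ge-1$ on the second.
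Since $\Fb$ has integral zero, all these inequalities are equalities almost everywhere.

Every feasible point thus has $y=2$ and $\Fc=1/2$ almost everywhere, and the point given above is optimal.
It satisfies (H1), (H3), (H4) and $r\Fb^2/y^2=1/8=\Pa$, yet $y=2>1=1/\sqrt b$.
Proposition~\ref{prop:main} is not contradicted, since $r\Fb^2b=1/2>\Pa$.

\section{Conclusion}

Under the conditions of Ritari et al., their three relaxations are tight for one reason: any slack can be turned into a lower cost without changing the motion of the ship or the battery schedule.
For the propeller, this is the identity \eqref{eq:key}.
The argument needs the operating conditions only at the points where tightness is claimed, so a battery-only leg does not affect the conclusion on the rest of the voyage.
It remains valid when further constraints are placed on the variables in \eqref{eq:rest}.
Like the original proposition, it makes no claim about the drag inequalities or about points where the converters deliver no power.

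\begin{thebibliography}{9}

\bibitem{RKOT}
A.~Ritari, N.~Katzenburg, F.~Oliveira, K.~Tammi,
Integrated supervisory control and fixed path speed trajectory generation for hybrid electric ships via convex optimization,
arXiv:2307.06184 (2023).

\bibitem{ACB}
B.~A\c{c}\i kme\c{s}e, J.~M. Carson, L.~Blackmore,
Lossless convexification of nonconvex control bound and pointing constraints of the soft landing optimal control problem,
IEEE Transactions on Control Systems Technology 21 (2013) 2104--2113.

\bibitem{Mur}
N.~Murgovski, L.~Johannesson, X.~Hu, B.~Egardt, J.~Sj\"oberg,
Convex relaxations in the optimal control of electrified vehicles,
in: American Control Conference, 2015, pp.~2292--2298.

\bibitem{BV}
S.~Boyd, L.~Vandenberghe,
Convex Optimization, Cambridge University Press, 2004.

\bibitem{Jib}
R.~Jibrin, S.~Hillmansen, C.~Roberts, N.~Zhao, Z.~Tian,
Convex optimization of speed and energy management system for fuel cell hybrid trains,
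arXiv:2109.13833 (2021).

\bibitem{Lu}
S.~Lu, M.~Feng, K.~Wu,
On the exactness of an energy-efficient train control model based on convex optimization,
arXiv:2202.06303 (2022).

\bibitem{Moe}
N.~Moehle,
Optimal racing of an energy-limited vehicle,
arXiv:2306.06419 (2023).

\end{thebibliography}

\end{document}
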